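# A SHORT PROOF OF A LOWER BOUND FOR THE CHVÁTAL-GOMORY RANK IN THE 0/1 CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Pokutta and Stauffer that polytopes in $[0,1]^n$ can have Chvátal-Gomory rank at least $(1+1/\mathfrak e)n-1$ for arbitrarily large $n$. For every $n\ge5$ we describe an explicit polytope of rank greater than $1.438\,n-4$, which gives their bound for all $n\ge 43$. The proof uses two observations on rounding half-integers and the Fibonacci recurrence.

*Key words and phrases.* Chvátal-Gomory closure, rank lower bounds, 0/1 polytopes.

## 1. Introduction

Let $P\subseteq\mathbb R^n$ be a rational polytope with integral hull $P_I:=\operatorname{conv}(P\cap\mathbb Z^n)$. Its *Chvátal-Gomory closure* is

$$P':=\{x\in\mathbb R^n:\ ax\le\lfloor b\rfloor\ \text{ whenever } a\in\mathbb Z^n \text{ and } ax\le b \text{ is valid for } P\}.$$

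Put $P^{(0)}:=P$ and $P^{(t+1)}:=(P^{(t)})'$. These sets form a decreasing sequence of rational polytopes, all with integral hull $P_I$, and the sequence reaches $P_I$ after finitely many steps [4, 12]. The number of steps needed is the *rank* $\operatorname{rk}(P)$. Throughout, $e$ is the all-one vector, $e_i$ is the $i$-th unit vector, $p:=\frac12e$ is the center of the cube, and $\mathfrak e=2.718\ldots$ is Euler's number.

For $P\subseteq[0,1]^n$, Eisenbrand and Schulz [7] proved that $\operatorname{rk}(P)=O(n^2\log n)$, and a recent preprint of Del Pia [6] lowers this to $O(n^2)$. Eisenbrand and Schulz also used random graphs to obtain polytopes of rank $(1+\epsilon)n$ for a very small $\epsilon>0$. Pokutta and Stauffer gave a deterministic construction and stated the following result.

**Theorem 1.1.** [10, Theorem 3.5] *Given $\epsilon>0$ and $n_0\in\mathbb N$, some polytope $P\subseteq[0,1]^n$ with $n\ge n_0$ satisfies $\operatorname{rk}(P)\ge(1+1/\mathfrak e)n-1-\epsilon$.*

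Both [7] and [10] argue in two stages. First, by a result of Chvátal, Cook, and Hartmann [5], the point $p$ survives $n-1$ rounds in any polytope that contains the midpoints of the edges of the cube. Second, a lemma on sequences of points shows that further rounds are needed. In [10] this lemma requires a monotone subset of $P_I$ and a minimization over the normals of possible cuts.

There is a difficulty with the constant in the version of [10] dated February 4, 2011. Its Lemma 3.1 bounds the length of the second stage from below by $d\ln\frac{(m-1)n}{md}$, for parameters $d$ and $m$. The best value of this bound approaches $n/\mathfrak e$ as $m\to\infty$. The proof of Theorem 3.5, however, takes $m=2$, where the value is at most $n/(2\mathfrak e)$. As written, that argument therefore gives the constant $1+1/(2\mathfrak e)$.

Theorem 1.1 is nevertheless true, since Rothvoß and Sanità [11] later obtained polytopes of rank $\Omega(n^2)$. Their proof is considerably longer. It combines a random knapsack constraint, additive bases, and estimates for simultaneous Diophantine approximation.

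We keep the first stage and replace the second. The idea is to put $p$ in the *interior* of $P_I$. Then every cut has slack at least $\frac12$ at $p$, so one round can shrink the polytope towards $p$ by a factor of at most $3$. All cuts are treated alike, and nothing has to be known about their normals. It only remains to make $P_I$ exponentially thin, which a slab with Fibonacci coefficients does.

The ingredients have the following origins.

- Lemma 2.1 is due to Chvátal, Cook, and Hartmann (cf. [5, Lemma 7.2]). We include its proof.
- The calculation in Lemma 2.2 adapts the contraction by $\delta/(\delta+1)$ in [10, Lemma 2.1], which descends from [5, Lemma 2.1]. We move its center from $0$ to $p$, where $\delta=\frac12$ always works.
- Rothvoß and Sanità [11, Lemma 3] also follow points that approach $p$ geometrically, though their $p$ is not interior to $P_I$.
- Triangular 0/1 matrices with Fibonacci numbers in their inverses are well known [8, 9].
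- Large coefficients have been used to bound ranks from below, by a different argument, in [2, Proposition 6] and, for the small Chvátal rank, in [3, Theorem 5.5].

Section 2 turns thinness into a rank bound, and Section 3 gives the construction and proves Theorem 1.1. Section 4, which is not needed for that theorem, applies the same argument to other 0/1 matrices.

## 2. A technique based on the center of the cube

Let $H_k$ be the set of points in $\{0,\frac12,1\}^n$ with at least $k$ coordinates equal to $\frac12$. The first lemma says that the points of $H_k$ survive for a long time when $k$ is large.

**Lemma 2.1.** *If a rational polytope $P$ contains $H_1$, then $H_{k+1}\subseteq P^{(k)}$ for $0\le k<n$.*

*Proof.* We use induction on $k$, the case $k=0$ being the hypothesis. Let $k\ge1$ and $y\in H_{k+1}$, and let $ax\le b$ with $a\in\mathbb Z^n$ be valid for $P^{(k-1)}\supseteq H_k$. Since $y\in H_k$, we have $ay\le b$. If $ay$ is an integer, then $ay\le\lfloor b\rfloor$.

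Otherwise $ay+\frac12$ is an integer, and there is an $i$ with $y_i=\frac12$ and $a_i\ne0$. Both points $y\pm\frac12e_i$ lie in $H_k$, so $ay+\frac12\le ay+\frac12|a_i|\le b$. Again $ay\le\lfloor b\rfloor$. ∎

The second lemma limits the progress of a single round.

**Lemma 2.2.** *Let $P$ be a rational polytope such that $p$ is an interior point of $P_I$. If $p+v\in P$, then $p+\frac13v\in P'$.*

*Proof.* Let $ax\le b$ be valid for $P$, with $a\in\mathbb Z^n\setminus\{0\}$, and put $s:=\lfloor b\rfloor-ap$. The cut $ax\le\lfloor b\rfloor$ is valid for $P_I$ and $p$ is interior to $P_I$, so $s>0$. As $2s$ is an integer, $s\ge\frac12$. Hence

$$av\le b-ap<s+1\le3s,$$

and so $a(p+\frac13v)<ap+s=\lfloor b\rfloor$. ∎

We apply the two lemmas one after the other.

**Proposition 2.3.** *Let $c\in\mathbb R^n$ satisfy $ce=0$ and $|c_i|>2$ for some $i$. Suppose that*

$$S:=\{z\in\{0,1\}^n:\ |cz|\le1\}$$

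*contains $n$ linearly independent vectors. Then $P:=\operatorname{conv}(S\cup H_1)\subseteq[0,1]^n$ satisfies*

$$\operatorname{rk}(P)\ge n-2+\log_3\frac{|c_i|}2 .$$

*Proof.* The 0/1 points are extreme points of the cube, and none lies in $H_1$, so $P_I=\operatorname{conv}(S)$. This polytope is full-dimensional because $0\in S$. It is symmetric about $p$ because $c(e-z)=-cz$. Thus $p$ is an interior point of $P_I$.

Lemma 2.1 gives $p+\frac12e_i\in H_{n-1}\subseteq P^{(n-2)}$. All closures of $P$ have the same integral hull, so repeated use of Lemma 2.2 gives

$$x_t:=p+\frac{e_i}{2\cdot3^t}\in P^{(n-2+t)}\qquad\text{for all integers } t\ge0 .$$

Let $t\ge0$ be the largest integer with $3^t<|c_i|/2$. Since $cp=0$, we have $|cx_t|=|c_i|/(2\cdot3^t)>1$, and therefore $x_t\notin P_I$. It follows that $\operatorname{rk}(P)\ge n-2+(t+1)$, and $t+1\ge\log_3(|c_i|/2)$ by the choice of $t$. ∎

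## 3. Constructing a thin integral hull

Let $F_1=F_2=1$ and $F_k=F_{k-1}+F_{k-2}$ be the Fibonacci numbers, and let $\varphi:=(1+\sqrt5)/2$. Since $\varphi^2=\varphi+1$, induction gives $F_k\ge\varphi^{k-2}$. Define $c\in\mathbb Z^n$ by

$$c_k:=(-1)^{k-1}F_k\quad(1\le k<n),\qquad c_n:=-(c_1+\dots+c_{n-1}),$$

and put

$$P_n:=\operatorname{conv}\big(\{z\in\{0,1\}^n:\ |cz|\le1\}\cup H_1\big).$$

**Theorem 3.1.** *For every $n\ge5$, the polytope $P_n\subseteq[0,1]^n$ satisfies*

$$\operatorname{rk}(P_n)\ \ge\ n-2+\log_3\frac{F_{n-1}}2\ >\ 1.438\,n-4 .$$

*In particular, $\operatorname{rk}(P_n)>(1+1/\mathfrak e)n-1$ for every $n\ge43$, and Theorem 1.1 holds.*

*Proof.* For $1\le k<n$ consider the 0/1 vector

$$z_k:=e_k+(e_{k-1}+e_{k-3}+e_{k-5}+\cdots),$$

where only positive indices occur. We have $cz_1=1$ and $cz_2=0$. For $3\le k<n$,

$$cz_k-cz_{k-2}=c_k+c_{k-1}-c_{k-2}=(-1)^{k-1}(F_k-F_{k-1}-F_{k-2})=0 .$$

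Hence $cz_k\in\{0,1\}$ for every $k$. Also $ce=0$, by the choice of $c_n$. The vectors $z_1,\dots,z_{n-1},e$ are linearly independent, because their last nonzero entries are in positions $1,\dots,n$. As $|c_{n-1}|=F_{n-1}\ge3$, Proposition 2.3 gives the first inequality.

For the second, we use $F_{n-1}\ge\varphi^{n-3}$, $2\varphi^3<9$ and $\log_3\varphi>0.438$:

$$n-2+\log_3\frac{F_{n-1}}2\ \ge\ (1+\log_3\varphi)\,n-2-\log_3(2\varphi^3)\ >\ 1.438\,n-4 .$$

Finally, $1/\mathfrak e<0.368$, and $1.438\,n-4\ge1.368\,n-1$ for $n\ge43$. ∎

The rank exceeds the dimension already for $n=9$. There $c=(1,-1,2,-3,5,-8,13,-21,12)$, and the theorem gives $\operatorname{rk}(P_9)\ge7+\log_3 10.5>9$.

## 4. Estimating rank from ill-conditioned matrices

The Fibonacci numbers served only to supply a 0/1 matrix whose inverse has a large entry. Any other such matrix can be used.

**Theorem 4.1.** *Let $Z$ be an invertible 0/1 matrix of order $n-1$ whose inverse has an entry of absolute value $\chi>2$. Then some polytope $P\subseteq[0,1]^n$ satisfies $\operatorname{rk}(P)\ge n-2+\log_3(\chi/2)$.*

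*Proof.* Let $(c_1,\dots,c_{n-1})$ be the column of $Z^{-1}$ containing that entry, and choose $c_n$ so that $ce=0$. Let $z_1,\dots,z_{n-1}$ be the rows of $Z$, each extended by a final $0$. Then $cz_k\in\{0,1\}$ for every $k$, and $z_1,\dots,z_{n-1},e$ are linearly independent. Proposition 2.3 applies. ∎

Alon and Vũ [1] proved that the largest absolute value of an entry in the inverse of an invertible 0/1 matrix of order $m$ is $m^{(1/2+o(1))m}$. With their matrices, Theorem 4.1 yields polytopes in $[0,1]^n$ of rank at least $(\frac12-o(1))\,n\log_3n$. This is superlinear, though weaker than the quadratic bound of [11].
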